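# Tightness of rates of variable-basis approximation via counting of sign vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Kůrková and Sanguineti that limits improvements of the rate $\mathcal O(n^{-1/2})$ of variable-basis approximation. A badly approximable function is obtained by counting sign vectors and applying Bessel's inequality. No separated set is constructed, and no estimate of volumes, probabilities or binomial sums is needed. The hypotheses are the original ones, and the conclusion is obtained in the stronger form of a lower bound for every sufficiently large $n$.

**Keywords:** variable-basis approximation, rates of approximation, lower bounds, sign vectors, neural networks.

## 1 Introduction

In problems with many variables, an approximation scheme is useful only if it reaches a reasonable accuracy with a moderate number of terms. Neural networks and other variable-basis schemes choose these terms from a set $G$ according to the target function. Maurey (see [10]), Jones [4] and Barron [2] showed that, in a Hilbert space, $n$ terms give accuracy $\mathcal O(n^{-1/2})$ on the closed symmetric convex hull of any bounded set $G$.

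For perceptron networks, Barron [1] and Makovoz [9] proved that the exponent $1/2$ cannot be raised above $1/2+1/d$, where $d$ is the number of variables. Kůrková and Sanguineti [6, Theorem 4.2] extended this to every $G$ that has polynomial covering numbers and whose hull contains an orthogonal set with slowly decaying norms (see also [7]). Their theorem is the subject of this paper.

The usual proofs rest on an entropy estimate: the symmetric convex hull of $m$ orthogonal vectors of norm $a$ contains exponentially many points at mutual distances at least of order $a/\sqrt m$. It is derived in [9] and [5] from a combinatorial lemma on the Hamming cube, and in [6] from generalized Hadamard matrices and the binary entropy function. The simplest derivation known to us is due to Siegel and Xu [11, Lemma 1] (see also [12]). They take a maximal separated subset of the $\ell_1$-ball, bound its size by comparing volumes, and transfer it to the Hilbert space by Hölder's inequality and the Gram matrix. In each case, one then discretizes the approximants, turns a hypothetical rate into a covering of the hull, and compares this covering with the separated set.

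We show that the entropy estimate can be dispensed with. Only the discretization is retained, in the form of plain rounding. The observation behind the proof is that *it suffices to force an $n$-term approximant to get $n$ signs wrong*. Naming $n$ wrong positions costs $\mathcal O(n\log n)$ bits, as does naming the $n$ rounded terms. Hence the trivial count $(m+1)^n$ of the possible positions already gives the exponent $1/2+1/d$.

The use of a sign vector that all approximants miss is classical; see Warren [13] and Maiorov [8]. Orthogonal hypercubes appear in [9] and [6], and in Donoho [3], who treats them by rate-distortion theory. Our count is the crudest form of the sphere-covering bound of coding theory. The contribution here is to show that this crude form is enough for the whole theorem.

Section 2 fixes the notation. Section 3 contains the rounding and the count, and Section 4 combines them to prove the theorem. Section 5 recovers the application to perceptrons.

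## 2 Rates of approximation by variable-basis functions

Throughout, $X$ is a real Hilbert space, $G\subset X$ is nonempty and bounded, and $s_G=\sup_{g\in G}\|g\|$. We write $\|f-M\|$ for the distance from $f$ to a set $M$. Logarithms are to base 2.

The set
$$B=\operatorname{cl}\operatorname{conv}(G\cup-G)$$
is the unit ball of the norm called *$G$-variation*, and $rB$ is the ball of radius $r$. The approximants form the set $\operatorname{conv}_n(G\cup-G)$ of all sums $\sum_{j=1}^n w_jg_j$ with $g_j\in G$ and $\sum_j|w_j|=1$. The worst-case error is
$$\delta_n=\sup_{f\in B}\|f-\operatorname{conv}_n(G\cup-G)\|.$$
The Maurey–Jones–Barron bound, which we shall not use, states that $\delta_n\le s_G/\sqrt n$.

An *$\varepsilon$-net* of $G$ is a set $U\subseteq G$ such that every element of $G$ is within $\varepsilon$ of an element of $U$. We say that $G$ has *polynomial covering numbers* if there are $C,p>0$ such that, for all sufficiently small $\varepsilon>0$, it has an $\varepsilon$-net with at most $C\varepsilon^{-p}$ elements.

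Following [6], a set is *not quickly vanishing with respect to* a positive integer $d$ if it is a union of sets $A_k$, $k=1,2,\dots$, where $A_k$ has at least $k^d$ elements, all of norm at least $1/k$.

## 3 Estimates of distances from finite sets

The first lemma is the customary replacement of the approximants by a finite set.

**Lemma 3.1** *Let $G$ have polynomial covering numbers. There is $c>0$ such that, for every sufficiently large $n$, all elements of $\operatorname{conv}_n(G\cup-G)$ are within $(1+s_G)/n^2$ of a set $Y$ with $\operatorname{card}Y\le n^{cn}$.*

**Proof.** Take an $n^{-2}$-net of $G$ with at most $Cn^{2p}$ elements. In $\sum_{j=1}^n w_jg_j$, replace each $g_j$ by a nearest element of the net. This moves the sum by at most $n^{-2}$. Then round each $w_j$ to a nearest multiple of $n^{-3}$, which moves the sum by at most $s_Gn^{-2}$. Let $Y$ be the set of resulting sums. Each of the $n$ terms has at most $(2n^3+1)Cn^{2p}$ possible values, so $c=2p+4$ works for large $n$. □

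The second lemma finds a point far from a given finite set.

**Lemma 3.2** *Let $h_1,\dots,h_m\in X$ be orthogonal, with norms at least $a>0$. Let $n$ be a positive integer and let $Y\subset X$ satisfy $(m+1)^n\operatorname{card}Y<2^m$. Then there is $s\in\{-1,1\}^m$ such that*
$$f=\frac1m\sum_{i=1}^m s_ih_i\qquad\text{satisfies}\qquad\|f-Y\|\ge\frac{a\sqrt n}{m}.$$

**Proof.** Give each $y\in Y$ the sign vector $(\operatorname{sgn}\langle y,h_i\rangle)_{i=1}^m$, with $\operatorname{sgn}0=1$. At most $(m+1)^n$ sign vectors differ from it in $n$ or fewer positions: list the positions and pad the list with zeros to length $n$. By the hypothesis, some $s\in\{-1,1\}^m$ therefore differs from the sign vector of every $y\in Y$ in more than $n$ positions.

Fix $y\in Y$ and consider the orthonormal vectors $e_i=s_ih_i/\|h_i\|$. At each position where the signs differ, $\langle y,e_i\rangle\le0$, whereas $\langle f,e_i\rangle\ge a/m$. Bessel's inequality gives
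$$\|f-y\|^2\ge\sum_{i=1}^m\langle f-y,e_i\rangle^2\ge n\,(a/m)^2.\qquad\square$$

## 4 Tightness of the Maurey–Jones–Barron bound

Two tightness theorems are stated in [6]. The first, [6, Theorem 4.1], asserts that $\delta_n$ has order $n^{-1/2}$ when $G$ has polynomial covering numbers and some ball $rB$ contains an infinite orthonormal set. It holds vacuously, because these hypotheses are incompatible. This is a standard compactness fact, which we verify for completeness and do not use afterwards.

**Proposition 4.1** *If $r>0$ and $G$ has a finite $1/(2r)$-net $U$, then $rB$ contains no infinite orthonormal set.*

**Proof.** Every unit vector $e\in rB$ satisfies
$$1=\langle e,e\rangle\le r\sup_{g\in G}|\langle g,e\rangle|\le r\max_{u\in U}|\langle u,e\rangle|+\tfrac12 .$$
Along an infinite orthonormal sequence, the maximum would tend to zero by Bessel's inequality. □

The main result of [6] is thus its Theorem 4.2, which is the last assertion of the next theorem.

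**Theorem 4.2** *Let $d$ be a positive integer and $G$ a bounded subset of a Hilbert space. Suppose that*

*(1) $G$ has polynomial covering numbers;*

*(2) for some $r>0$, the ball $rB$ contains an orthogonal set that is not quickly vanishing with respect to $d$.*

*Then there is $c_0>0$ such that, for every sufficiently large $n$,*
$$\delta_n\ge c_0\,n^{-1/2-1/d}(\log n)^{-1-1/d}.\tag{4.1}$$
*In particular, $\delta_n\le\mathcal O(n^{-\alpha})$ implies $\alpha\le 1/2+1/d$.*

**Proof.** Take $c$ and $Y$ from Lemma 3.1, and let $m=k^d$ be the least $d$-th power of a positive integer with $m\ge(c+2)\,n\log n$. Then $m\le2^d(c+2)\,n\log n$. So for large $n$ we have $m+1<n^2$, and
$$(m+1)^n\operatorname{card}Y<n^{(c+2)n}\le2^m.$$

By (2), $B$ contains $m$ orthogonal vectors of norm at least $a=1/(rk)$. Apply Lemma 3.2 to them. The resulting $f$ lies in $B$, since $B$ is convex and symmetric. By the triangle inequality,
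$$\delta_n\ \ge\ \|f-Y\|-\frac{1+s_G}{n^2}\ \ge\ \frac{\sqrt n}{r\,m^{1+1/d}}-\frac{1+s_G}{n^2}.$$
As $m$ has order $n\log n$, the first term on the right has the order stated in (4.1). The second is negligible in comparison, because $1/2+1/d<2$. This proves (4.1), which excludes $\delta_n\le\mathcal O(n^{-\alpha})$ for every $\alpha>1/2+1/d$. □

**Remark 4.3** The entropy method yields a bound larger than (4.1) by a factor $\sqrt{\log n}$. This factor plays no role in the theorem of [6], but the standard finer count recovers it. The number of sets $I\subseteq\{1,\dots,m\}$ with at most $m/4$ elements is at most
$$\sum_{I\subseteq\{1,\dots,m\}}3^{m/4-\operatorname{card}I}=3^{m/4}(4/3)^m<2^{5m/6}.$$
So if $\operatorname{card}Y\le2^{m/6}$, the proof of Lemma 3.2 gives more than $m/4$ wrong signs, and $\|f-Y\|\ge a/(2\sqrt m)$. Taking the least $m=k^d\ge6cn\log n$ gives $\delta_n\ge c_1(n\log n)^{-1/2-1/d}$ for some $c_1>0$ and all large $n$.

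## 5 Application to perceptron networks

A *sigmoidal* is a bounded measurable function $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. An example is the Heaviside function $\vartheta$, the indicator of $[0,\infty)$. Networks with one hidden layer of $\sigma$-perceptrons correspond to
$$G=P_d(\sigma)=\{x\mapsto\sigma(v\cdot x+b):v\in\mathbb R^d,\ b\in\mathbb R\}\subset L_2([0,1]^d).$$
Condition (2) is verified with sinusoidal plane waves, as in [2], [9] and [6].

**Proposition 5.1** *For every sigmoidal $\sigma$, the set $P_d(\sigma)$ satisfies condition (2) of Theorem 4.2 with $r=4\sqrt2\,d$.*

**Proof.** For $v\in\{1,2,\dots\}^d$, put $h_v(x)=\sqrt2\sin(2\pi v\cdot x)/\|v\|_\infty$. These functions are orthogonal, and the $k^d$ of them with $\|v\|_\infty\le k$ have norm at least $1/k$.

As $\lambda\to\infty$, $\sigma(\lambda(v\cdot x-t))$ tends to $\vartheta(v\cdot x-t)$ in $L_2$ by dominated convergence. Hence the latter function lies in $B$. On $[0,1]^d$,
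$$\sin(2\pi v\cdot x)=\int_0^{\|v\|_1}2\pi\cos(2\pi t)\,\vartheta(v\cdot x-t)\,dt .$$
The integrand is a continuous $L_2$-valued function of $t$, and
$$\int_0^{\|v\|_1}|2\pi\cos(2\pi t)|\,dt=4\|v\|_1\le4d\|v\|_\infty .$$
Since $B$ is closed, convex and symmetric, $h_v\in4\sqrt2\,d\,B$. □

Thus (4.1) holds whenever $P_d(\sigma)$ has polynomial covering numbers, as it does for $\sigma=\vartheta$ by [9, Lemma 2]. For Heaviside perceptrons, Siegel and Xu [11], [12] have determined the optimal exponent $1/2+1/(2d)$, using properties of ridge functions beyond the hypotheses considered here.
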